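# On a Short Proof of the Worst-case Bounds for Temporal-difference Learning

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Schapire and Warmuth bounded the square loss of the temporal-difference algorithm TD\*(λ) on an arbitrary training sequence. Their proof depends on an estimate for the largest eigenvalue of a matrix with one row for each trial. We prove the same bound, with the same constant and hypotheses, from a one-step recurrence for the error of the λ-return. Only the triangle and Cauchy–Schwarz inequalities are needed. The recurrence also yields a closed-form bound for every λ in [0,1], which contains their theorems for λ = 0 and λ = 1 and leads to an explicit rule for choosing λ.

## 1 Introduction

Consider a learner that observes a vector $\mathbf x_t$ at each time $t$ and then receives a reinforcement $r_t$. Before seeing $r_t$, it must estimate the discounted sum $y_t=\sum_{k\ge0}\gamma^kr_{t+k}$, and it is charged the square of its error. Since $y_t$ depends on the entire future, it is never available for training. Sutton's method of temporal differences [7] trains on the learner's own later predictions instead.

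Schapire and Warmuth [5] showed that a variant of this method, called TD\*(λ), competes with the best linear predictor on every sequence. Their central result (Lemma 1 of [5]) covers all $\lambda\in[0,1]$ and a range of learning rates. From it they derive closed-form bounds for $\lambda=0$ and $\lambda=1$ (Theorems 2 and 3 of [5]). The proof begins like Cesa-Bianchi, Long and Warmuth's analysis of the Widrow-Hoff algorithm [2]. It then encodes the interactions between trials in a matrix, which is expanded in single and double series of shift matrices in order to bound its largest eigenvalue.

In this paper we prove all three results without that computation. We compare each prediction with an intermediate target, the λ-return. A one-step recurrence shows that, on every sequence, the errors of these targets are at most

$$\kappa:=\frac{\gamma-\gamma\lambda}{1-\gamma\lambda}$$

times as large, in Euclidean norm, as the errors of the learner. The general bound then follows by expanding two squares.

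The closed-form bounds come even more directly. For example, suppose that $\|\mathbf x_t\|\le R$ for all $t$, and that some weight vector of norm at most $U$ has total loss at most $K$. We show that TD\*(λ), started at zero and suitably tuned, has total loss at most

$$\frac1{1-\kappa^2}\left(\sqrt K+UR\,\frac{1+\gamma\lambda}{1-\gamma\lambda}\right)^2. \tag{1}$$

This expression can be minimized over λ by hand, whereas in [5] intermediate values of λ are chosen numerically.

The ingredients have a history. The λ-return and its expression as a sum of temporal differences go back to Watkins [10]; see van Seijen et al. [9] for truncated versions. For Markov chains, κ is the contraction factor of Tsitsiklis and Van Roy [8], and $1/(1-\kappa^2)$ is the familiar factor in the bound on the squared error of the limit of TD(λ). Bhandari, Russo and Singal [1] combine that contraction with a squared-distance argument under stochastic assumptions. What we add is that a contraction along the observed sequence suffices for the worst-case bounds, with no loss in the constants.

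Other worst-case analyses have followed [5]. Forster and Warmuth [3] obtain logarithmic relative loss bounds for a different algorithm. Li [4] compares TD(0) with the residual gradient method. Sun and Bagnell [6] treat broad families of algorithms based on one-step losses. We know of no earlier proof of the bound for general λ other than the original one.

Section 2 fixes the model and Section 3 the algorithm. Section 4 contains the proofs. Section 5 applies them to the choice of λ, and Section 6 compares the argument with that of [5].

## 2 The prediction model

Fix $\gamma\in[0,1)$. In trial $t=1,2,\ldots$ the learner sees $\mathbf x_t\in\mathbb R^N$, predicts $\hat y_t\in\mathbb R$, and then sees $r_t\in\mathbb R$. We write $S$ for the sequence of pairs $(\mathbf x_t,r_t)$. As in [5], the series $y_t=\sum_{k\ge0}\gamma^kr_{t+k}$ is assumed to converge absolutely, so that

$$y_t=r_t+\gamma y_{t+1}. \tag{2}$$

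Over the first $\ell$ trials, an algorithm $A$ and a weight vector $\mathbf u\in\mathbb R^N$ have losses

$$L^\ell(A,S):=\sum_{t=1}^\ell(y_t-\hat y_t)^2,\qquad L^\ell(\mathbf u,S):=\sum_{t=1}^\ell(y_t-\mathbf u\cdot\mathbf x_t)^2.$$

All norms are Euclidean.

## 3 The temporal-difference algorithm

Fix $\lambda\in[0,1]$ and put $a:=\gamma\lambda$. Thus $\kappa=(\gamma-a)/(1-a)$ lies in $[0,\gamma]$. Let

$$\mathbf X_t^\lambda:=\sum_{k=1}^ta^{t-k}\mathbf x_k.$$

Given a start vector $\mathbf w_1$ and a learning rate $\eta\ge0$, the predictions and weights of TD\*(λ) are defined by

$$\sum_{k=1}^ta^{t-k}\hat y_k=\mathbf w_t\cdot\mathbf X_t^\lambda, \tag{3}$$

$$\mathbf w_{t+1}=\mathbf w_t+\eta\,(r_t+\gamma\hat y_{t+1}-\hat y_t)\,\mathbf X_t^\lambda. \tag{4}$$

We assume throughout that

$$\|\mathbf X_t^\lambda\|\le X\ \text{ for all }t,\qquad\text{and}\qquad\eta X^2\gamma<1.$$

Substituting (4) into (3) at trial $t+1$ gives a linear equation for $\hat y_{t+1}$ with coefficient $1-\eta\gamma\,\mathbf X_t^\lambda\cdot\mathbf X_{t+1}^\lambda>0$. The algorithm is therefore well defined.

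## 4 Upper bounds for TD\*(λ)

Fix any $S$, $\ell>0$, $\mathbf w_1$ and $\mathbf u$. Let $\mathbf e,\mathbf f\in\mathbb R^\ell$ list the errors of the algorithm and of $\mathbf u$:

$$e_t:=y_t-\hat y_t,\qquad f_t:=y_t-\mathbf u\cdot\mathbf x_t.$$

The two losses are then $\|\mathbf e\|^2$ and $\|\mathbf f\|^2$. For $\mathbf v\in\mathbb R^\ell$, write $\mathbf v':=(v_2,\ldots,v_\ell,0)$, and note that $\|\mathbf v'\|\le\|\mathbf v\|$. Define

$$\mathbf d:=\mathbf e-\gamma\mathbf e',\qquad g_k:=\sum_{t=k}^\ell a^{t-k}d_t,\qquad\mathbf p:=\mathbf e-\mathbf g.$$

These definitions give

$$\mathbf e-\gamma\mathbf e'=\mathbf d=\mathbf g-a\mathbf g'. \tag{5}$$

By (2), for $t<\ell$ the number $d_t$ is the temporal difference $r_t+\gamma\hat y_{t+1}-\hat y_t$. Thus $\hat y_t+g_t$ is the λ-return, completed at trial $\ell$ with the true value $y_\ell$, and $p_t$ is its error as an estimate of $y_t$.

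Both theorems of this section come from the following lemma.

**Lemma 1:** *With the notation above,*

$$\mathbf p=a\mathbf p'+(\gamma-a)\mathbf e',\qquad\|\mathbf p\|\le\kappa\|\mathbf e\|, \tag{6}$$

*and*

$$2\eta\,\mathbf g\cdot(\mathbf e-\mathbf f)\le\|\mathbf u-\mathbf w_1\|^2+\eta^2X^2\|\mathbf d\|^2. \tag{7}$$

**Proof** Putting $\mathbf g=\mathbf e-\mathbf p$ in (5) gives the recurrence in (6). Hence $\|\mathbf p\|\le a\|\mathbf p\|+(\gamma-a)\|\mathbf e\|$, which is the inequality in (6).

Next, expand

$$\|\mathbf u-\mathbf w_t-\eta d_t\mathbf X_t^\lambda\|^2\le\|\mathbf u-\mathbf w_t\|^2-2\eta d_t(\mathbf u-\mathbf w_t)\cdot\mathbf X_t^\lambda+\eta^2X^2d_t^2.$$

The left side equals $\|\mathbf u-\mathbf w_{t+1}\|^2$ for $t<\ell$, and it is nonnegative for $t=\ell$. Summing over $t$ gives

$$2\eta\sum_{t=1}^\ell d_t(\mathbf u-\mathbf w_t)\cdot\mathbf X_t^\lambda\le\|\mathbf u-\mathbf w_1\|^2+\eta^2X^2\|\mathbf d\|^2.$$

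By (3), the sum on the left is

$$\sum_{t=1}^\ell d_t\sum_{k=1}^ta^{t-k}(\mathbf u\cdot\mathbf x_k-\hat y_k)=\sum_{k=1}^\ell g_k(e_k-f_k).$$

This proves (7). ■

We can now prove the general bound of Schapire and Warmuth.

**Theorem 2** (Lemma 1 of [5])**:** *Let $\eta>0$. For $b>0$, put $\alpha:=\eta^2X^2$, $\beta:=\eta^2/b$ and*

$$C_b:=2\eta-\alpha(1+\gamma^2)-\beta(1+\kappa^2)-2|\eta-\beta|\,\kappa a-2\bigl|(\eta-\beta)(\gamma-a)-\alpha\gamma\bigr|.$$

*Then*

$$L^\ell(\mathrm{TD}^*(\lambda),S)\le\inf\left\{\frac{bL^\ell(\mathbf u,S)+\|\mathbf u-\mathbf w_1\|^2}{C_b}\ :\ b>0,\ C_b>0\right\}.$$

**Proof** Since $2\eta\,\mathbf g\cdot\mathbf f\le\beta\|\mathbf g\|^2+b\|\mathbf f\|^2$ and $\mathbf g=\mathbf e-\mathbf p$, inequality (7) gives

$$\begin{aligned}
b\|\mathbf f\|^2+\|\mathbf u-\mathbf w_1\|^2
&\ge2\eta\,(\mathbf e-\mathbf p)\cdot\mathbf e-\beta\|\mathbf e-\mathbf p\|^2-\alpha\|\mathbf e-\gamma\mathbf e'\|^2\\
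&=(2\eta-\alpha-\beta)\|\mathbf e\|^2-\alpha\gamma^2\|\mathbf e'\|^2-\beta\|\mathbf p\|^2-2\,\mathbf e\cdot\bigl[(\eta-\beta)\mathbf p-\alpha\gamma\mathbf e'\bigr].
\end{aligned}$$

By the recurrence in (6), the vector in square brackets is

$$(\eta-\beta)a\,\mathbf p'+\bigl((\eta-\beta)(\gamma-a)-\alpha\gamma\bigr)\mathbf e'.$$

We have $\|\mathbf e'\|\le\|\mathbf e\|$ and $\|\mathbf p'\|\le\|\mathbf p\|\le\kappa\|\mathbf e\|$. Applying Cauchy–Schwarz to $\mathbf e\cdot\mathbf p'$ and $\mathbf e\cdot\mathbf e'$ therefore gives $b\|\mathbf f\|^2+\|\mathbf u-\mathbf w_1\|^2\ge C_b\|\mathbf e\|^2$. ■

To obtain closed forms we do not need to optimize $C_b$. We return to Lemma 1 and use the other expression for $\mathbf d$ in (5), which handles all values of λ together.

**Theorem 3:** *Let $Y:=(1+\gamma\lambda)X$. If $\eta>0$ and $\eta Y^2<1$, then*

$$L^\ell(\mathrm{TD}^*(\lambda),S)\le\frac1{1-\kappa^2}\left(\frac{L^\ell(\mathbf u,S)}{1-\eta Y^2}+\frac{\|\mathbf u-\mathbf w_1\|^2}\eta\right). \tag{8}$$

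*If $L^\ell(\mathbf u,S)\le K$ and $\|\mathbf u-\mathbf w_1\|\le U$, then the learning rate $\eta=U/(UY^2+Y\sqrt K)$, whenever its denominator is nonzero, gives*

$$L^\ell(\mathrm{TD}^*(\lambda),S)\le\frac{L^\ell(\mathbf u,S)+2UY\sqrt K+Y^2\|\mathbf u-\mathbf w_1\|^2}{1-\kappa^2}. \tag{9}$$

**Proof** In both parts $\eta Y^2\le1$, so the condition $\eta X^2\gamma<1$ holds automatically.

By (5), $\|\mathbf d\|\le(1+a)\|\mathbf g\|$. For $\eta>0$, Lemma 1 therefore gives

$$\begin{aligned}
(1-\kappa^2)\|\mathbf e\|^2\le\|\mathbf e\|^2-\|\mathbf p\|^2&=2\,\mathbf g\cdot\mathbf e-\|\mathbf g\|^2\\
&\le\frac{\|\mathbf u-\mathbf w_1\|^2}\eta+2\,\mathbf g\cdot\mathbf f-(1-\eta Y^2)\|\mathbf g\|^2.
\end{aligned} \tag{10}$$

If $\eta Y^2<1$, completing the square shows that the last two terms total at most $\|\mathbf f\|^2/(1-\eta Y^2)$. This proves (8).

When $U,K>0$, the stated learning rate satisfies

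$$\frac1{1-\eta Y^2}=1+\frac{UY}{\sqrt K},\qquad\frac1\eta=Y^2+\frac{Y\sqrt K}U.$$

Substituting these into (8) and using the bounds $K$ and $U$ gives (9). When $K=0$, we have $\mathbf f=\mathbf 0$ and $\eta Y^2=1$, so (10) is already (9). When $U=0$, we have $\eta=0$ and $\mathbf w_t=\mathbf u$ for all $t$, so (3) gives $\mathbf e=\mathbf f$, and (9) again holds. ■

The two closed-form theorems of [5] are the endpoints of this result.

- For $\lambda=0$ we have $\mathbf X_t^0=\mathbf x_t$, $Y=X$ and $\kappa=\gamma$. Inequality (8) with $\eta=1/(X^2+1)$ and inequality (9) are the two bounds of their Theorem 2.
- For $\lambda=1$ we have $Y=(1+\gamma)X$ and $\kappa=0$. Inequality (9) is their Theorem 3.

The learning rates agree with theirs in each case.

## 5 The choice of λ

Suppose that $\|\mathbf x_t\|\le R$ for all $t$. We may then take $X=R/(1-\gamma\lambda)$, and (9) implies the bound (1) of the introduction.

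**Corollary 4:** *Let $0<\gamma<1$ and $U,R>0$. If $\gamma\sqrt K\le(2+\gamma)UR$, then (1) is minimized over $[0,1]$ at $\lambda=0$. Otherwise it is minimized at*

$$\lambda=1-\frac{2UR}{\gamma(\sqrt K-UR)},$$

*where its value is*

$$K+2\,\frac{1+\gamma}{1-\gamma}\,UR\sqrt K-\frac{3+\gamma}{1-\gamma}\,U^2R^2.$$

**Proof** As λ increases from 0 to 1, κ decreases from γ to 0, and

$$\lambda=\frac{\gamma-\kappa}{\gamma(1-\kappa)},\qquad\frac{1+\gamma\lambda}{1-\gamma\lambda}=\frac{1+\gamma-2\kappa}{1-\gamma}.$$

Thus (1) equals $(P-Q\kappa)^2/(1-\kappa^2)$, where

$$P:=\sqrt K+UR\,\frac{1+\gamma}{1-\gamma},\qquad Q:=\frac{2UR}{1-\gamma}.$$

The derivative with respect to κ is $2(P-Q\kappa)(P\kappa-Q)/(1-\kappa^2)^2$, and $P-Q\kappa>0$ on $[0,\gamma]$. The minimum is therefore at $\kappa=\min\{\gamma,Q/P\}$.

Since $\gamma P-Q=\gamma\sqrt K-(2+\gamma)UR$, the first case of the corollary has $\kappa=\gamma$ and $\lambda=0$. In the second case $\kappa=Q/P$, so $\lambda=(\gamma P-Q)/(\gamma(P-Q))$ and the minimum is $P^2-Q^2$. The stated formulas follow from $P-Q=\sqrt K-UR$. ■

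Figure 2 of [5] uses $\gamma=0.7$, $U=R=1$ and $K=3,30,300,3000$. For these settings the corollary gives $\lambda\approx0,\ 0.36,\ 0.82,\ 0.95$. This agrees with the observation in [5] that a worse linear fit calls for a larger λ. These values minimize (1); we do not claim that they also minimize the bound of Theorem 2.

## 6 Discussion

The relation between this proof and the original can be summarized in two questions.

- *What is kept?* Inequality (7) is the squared-distance argument of [2] and [5], and the parameter $b$ enters Theorem 2 just as it does in [5]. The vector $\mathbf g$ also occurs there, as the matrix product $\mathbf{VDe}$.

- *What is removed?* In [5], $\|\mathbf{VDe}\|^2$ is multiplied out, which produces a term for every pair of time lags. Three families of matrices must then be bounded and the resulting series summed. Working with $\mathbf p=\mathbf e-\mathbf g$ avoids this, because the recurrence (6) involves a single lag and bounds $\|\mathbf p\|$ in one line. The matrices, the eigenvalue estimates and the appendix are no longer needed. The separate optimizations for $\lambda=0$ and $\lambda=1$ are replaced by the single chain (10).

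**Open problems.** Theorem 3 and Corollary 4 supply a closed-form bound and an explicit choice of λ, of the kind sought in [5]. They do not close the gap to the lower bound in Theorem 4 of [5], which approaches $\bigl(\sqrt K+UR/\sqrt{1-\gamma^2}\bigr)^2$ as $\ell$ grows. It would also be useful to have an equally short analysis of Sutton's original TD(λ). The contraction (6) holds for any sequence of predictions, so only (7) would need a substitute.
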